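\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\inner}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Real}{\mathbb{R}}

\title{A Short Convergence Proof for Nonsmooth Projection-Free
Optimization with Functional Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the two convergence theorems of Asgari and
Neely for nonsmooth projection-free optimization with convex inequality
constraints. The algorithm and the assumptions are unchanged, so subgradients
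may be stochastic and linear minimizations may be inexact. The main observation
is that the algorithm's nonstandard Lagrange multiplier update is, in other
variables, an ordinary queue that is updated twice per iteration. Summing one
projection inequality then bounds the objective gap plus any nonnegative
multiple of the constraint violation. Both theorems follow by choosing the
multiple. The objective bound is recovered exactly, and the constraint bound is
obtained with smaller constants.
\end{abstract}

\section{Introduction}

Let $\X$ be a compact convex subset of a finite-dimensional real inner product
space $\V$, and let $f,h_1,\ldots,h_m:\V\to\Real$ be convex functions, not
necessarily differentiable. The problem of interest is
\begin{align*}
\mbox{Minimize:}\quad & f(x) \tag{P1}\label{eq:P1}\\
\mbox{Subject to:}\quad & h_i(x)\leq 0\quad\forall i\in\{1,\ldots,m\}\\
& x\in\X .
\end{align*}
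A method is called \emph{projection-free} if it accesses $\X$ through a Linear
Minimization Oracle (LMO) in place of a projection. Asgari and Neely
\cite{AN24} gave such a method for \eqref{eq:P1}, with one LMO call and one
subgradient call per iteration. Their main result is a pair of theorems: after
$\mathcal{O}(\epsilon^{-2})$ iterations, the expected objective gap and the
expected constraint violation are both $\mathcal{O}(\epsilon)$. This paper
derives the pair from a single inequality.

\subsection{Prior Work}

Linear minimization as a substitute for projection goes back to Frank and Wolfe
\cite{FW56}. For nonsmooth objectives, \cite{Lan13} shows that order
$\epsilon^{-2}$ LMO calls are necessary and sufficient, and \cite{TJNO20}
reaches this order for LMO calls and subgradient calls at once. Functional
constraints are added in \cite{AN24}.

The multiplier update of \cite{AN24} descends from the virtual queue of Yu and
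Neely \cite{YN17}, which is truncated at the negative of the constraint value
instead of at zero. Both papers analyze the square of the queue. The truncation
then leaves squared constraint values in the drift inequality, and the
resulting violation bounds depend on the constraint values at an optimal
point. The proof of the violation bound in \cite{AN24} also constructs a
multiplier for an auxiliary equality constraint and bounds it with the
McShane--Whitney extension theorem. It then returns to the drift inequality to
estimate three sources of infeasibility separately.

The closest simplification we know is in the revised version of
\cite[Section~2]{AN26}, which reads the method as a pair of optimistic
primal--dual updates. That short proof covers problems with no functional
constraints, exact deterministic oracles, and no projection onto an auxiliary
set. The work \cite{GS26} carries the approach of \cite{AN24} over to saddle-point
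problems on two compact sets, with a different algorithm. Linearized constraints
also drive the dual step of \cite{BDL23}, a method that takes proximal steps
over $\X$.

\subsection{Our Contribution}

We prove Theorems~1 and~2 of \cite{AN24} in their full generality. Three steps
shorten the argument.
\begin{enumerate}[label=(\roman*)]
\item The multiplier update factors into two ordinary queue updates,
\[
P_t=[V_t+h(y_t)]_+,\qquad V_{t+1}=[P_t+e_t]_+ ,
\]
where $e_t$ is the linearized change in the constraints. The square of $V_t$
telescopes with no leftover constraint values, and it controls the violation
directly (Lemma~\ref{lem:W}). To our knowledge, this treatment of the update
is new.
\item A fictitious last step to an optimal point removes the need to treat the
last iterate separately.
\item The resulting estimate is moved to the output point, which lies in $\X$,
\emph{before} duality is used. The multiplier of \eqref{eq:P1} is then the only
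one needed.
\end{enumerate}
As a result, the auxiliary multiplier, the subdifferential calculus, the
extension theorem, and the second pass through the drift analysis all
disappear. No lemma of \cite{AN24} is assumed. Apart from the Cauchy--Schwarz
and Jensen inequalities, the only outside fact is the projection inequality
\eqref{eq:proj}. In the special case treated in \cite{AN26} the two proofs have
similar length. The gain is that functional constraints cost only one more
short lemma and a final scalar calculation.

Several ingredients are borrowed. The algorithm, the use of $\|Q_t\|^2$ as a
potential, and the Lipschitz comparison of the two averages are from
\cite{AN24}. Squaring and telescoping a queue is standard \cite{Neely10}. The
expression $[V+h]_+$ is the multiplier estimate of the augmented Lagrangian
method \cite{Rock73}; see \cite{RL25} for a related equivalence between that
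method and optimistic dual ascent. Ending a sequence at the comparison point is
a familiar device in regret analysis. The passage from a penalty bound to a
feasibility bound is also well known (see, for example,
\cite[Theorem~3.60]{Beck17}).

\subsection{Notation}

The inner product and norm of $\V$ are $\inner{\cdot}{\cdot}$ and $\|\cdot\|$,
and $\|\cdot\|_2$ is the Euclidean norm on $\Real^m$. Inequalities, maxima, and
the positive part $[a]_+=\max\{a,0\}$ act entrywise on $\Real^m$. Write
$h=(h_1,\ldots,h_m)^\top$, and measure the constraint violation by
\[
\phi(x)=\|[h(x)]_+\|_2 .
\]
We repeatedly use
\begin{equation}\label{eq:square}
2\inner{a}{b}=\|a\|^2+\|b\|^2-\|a-b\|^2\geq\|a\|^2-\|a-b\|^2 .
\end{equation}

\section{Formulation and Problem Separation}

Suppose that \eqref{eq:P1} has an optimal solution. Fix one, call it $x^*$, and
put $f^*=f(x^*)$. The following assumptions are those of \cite{AN24}.

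\begin{assumption}\label{as:D}
The diameter of $\X$ is at most $D$.
\end{assumption}

\begin{assumption}\label{as:mu}
Some $\mu\in\Real^m$ with $\mu\geq0$ satisfies $f^*\leq f(x)+\mu^\top h(x)$ for
all $x\in\X$.
\end{assumption}

\begin{assumption}\label{as:oracles}
A closed convex set $\Y$ with $\X\subseteq\Y\subseteq\V$ is given, along with
the oracles below. As usual, the expectations are conditional on everything
that precedes the call.
\begin{enumerate}[label=\textbf{3.\roman*},ref=3.\roman*]
\item\label{as:lmo}
For $v\in\V$ and $\delta\geq0$, the call $\textsc{In-LMO}_\X\{v;\delta\}$
produces a random $x\in\X$ with $\E\{\inner{v}{x}\}\leq\inner{v}{u}+\delta$ for
all $u\in\X$.\footnote{The wording in \cite{AN24} mentions unit vectors, but
the algorithm and proof there apply the guarantee to the unnormalized vector
$-Q_t$; see their Equation~(20). We use it in the same way.}
\item\label{as:po}
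For $v\in\V$, the call $\textsc{PO}_\Y\{v\}$ produces the point of $\Y$ nearest
to $v$.
\item\label{as:sub}
A subgradient call at $y\in\Y$ produces random vectors $s,g_1,\ldots,g_m$ with
\[
\E\{s\}\in\partial f(y),\quad \E\{\|s\|^2\}\leq L^2,\quad
\E\{g_i\}\in\partial h_i(y),\quad \|g_i\|\leq G_i ,
\]
where $L,G,G_i$ are nonnegative constants and $\sum_{i=1}^mG_i^2\leq G^2$.
\item The vector $h(y)$ can be evaluated at every $y\in\Y$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:x1}
A starting point $x_1\in\X$ is given.
\end{assumption}

Projection onto a closed convex set satisfies the standard inequality
\begin{equation}\label{eq:proj}
\inner{\textsc{PO}_\Y\{v\}-v}{\textsc{PO}_\Y\{v\}-u}\leq0
\quad\forall v\in\V,\ u\in\Y ,
\end{equation}
and is therefore nonexpansive.

\begin{lemma}\label{lem:lip}
On $\Y$, the function $f$ is $L$-Lipschitz, and $h$ and $\phi$ are
$G$-Lipschitz.
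\end{lemma}
\begin{proof}
See Appendix~\ref{apx}.
\end{proof}

\subsection{Problem Separation}

The method keeps two copies of the decision variable. The copy $x_t\in\X$ comes
from the LMO. The copy $y_t\in\Y$ takes projected subgradient steps, where $\Y$
is meant to be a simple set such as a ball or all of $\V$. A vector $Q_t$
enforces $y=x$ on average, and a vector $W_t$ enforces $h(y)\leq0$ on average.
Define
\[
\bar x_T=\frac1T\sum_{t=1}^Tx_t,\qquad \bar y_T=\frac1T\sum_{t=1}^Ty_t .
\]

\subsection{Proof Intuition}

Inequality \eqref{eq:proj} for the update of $y_t$ has four terms: one each for
the step, for $Q_t$, for the objective, and for $W_t$. When summed over time,
the objective term yields $f(\bar y_T)-f^*$. Each multiplier term yields the
squared violation of the constraint it enforces, namely
$\|\bar y_T-\bar x_T\|^2$ or $\phi(\bar y_T)^2$. The step term absorbs all
errors that depend on the step lengths. Thus the averages nearly minimize a
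quadratic penalty function, and both theorems follow from this.

\section{The Algorithm and Its Guarantees}

\begin{algorithm}[ht]
\caption{Nonsmooth PF-FC of Asgari and Neely \cite{AN24}}\label{alg}
\begin{algorithmic}[1]
\Require An integer $T\geq1$; reals $\eta,\alpha,\beta>0$ and $\delta\geq0$;
a point $x_1\in\X$.
\State $y_1\gets x_1$,\quad $Q_1\gets0$,\quad $W_1\gets[-h(y_1)]_+$
\label{ln:init}
\State Draw $s_1,g_{1,1},\ldots,g_{m,1}$ at $y_1$
\For{$t=1,\ldots,T-1$}
\State $x_{t+1}\gets\textsc{In-LMO}_\X\{-Q_t;\delta\}$ \label{ln:x}
\State $p_t\gets\eta Q_t+s_t+\beta\sum_{i=1}^m(W_{i,t}+h_i(y_t))g_{i,t}$
\label{ln:p}
\State $\displaystyle y_{t+1}\gets\textsc{PO}_\Y\left\{
\frac{(\alpha+2G^2\beta)y_t+\eta x_{t+1}-p_t}{\alpha+2G^2\beta+\eta}\right\}$
\label{ln:y}
\State $Q_{t+1}\gets Q_t+y_{t+1}-x_{t+1}$ \label{ln:Q}
\State Draw $s_{t+1},g_{1,t+1},\ldots,g_{m,t+1}$ at $y_{t+1}$
\State $W_{i,t+1}\gets\max\{W_{i,t}+h_i(y_t)+\inner{g_{i,t}}{y_{t+1}-y_t},\,
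[-h_i(y_{t+1})]_+\}$ for each $i$ \label{ln:W}
\EndFor
\State \Return $\bar x_T$
\end{algorithmic}
\end{algorithm}

Put $R=\sqrt{D^2+2\delta}$. Two choices of parameters for Algorithm~\ref{alg}
are considered in \cite{AN24}:
\begin{itemize}
\item For a target accuracy $\epsilon>0$,
\begin{equation}\tag{ParSel.1}\label{eq:sel1}
\eta=\epsilon,\quad\alpha=\beta=1/\epsilon,\quad T\geq1/\epsilon^2 .
\end{equation}
\item For a given $T$ and positive $L,G,D$,
\begin{equation}\tag{ParSel.2}\label{eq:sel2}
\alpha=\frac{L\sqrt T}{D},\quad\eta=\frac{L}{R\sqrt T},\quad
\beta=\frac{\sqrt T}{GD}.
\end{equation}
\end{itemize}
The bounds for the second choice involve the constants
\[
C=LR+LD+GD,\qquad K=2GD+G^2R/L .
\]

\begin{theorem}[Objective gap]\label{thm:obj}
Let Assumptions~\ref{as:D}--\ref{as:x1} hold. For all $T\geq1$,
$\eta,\alpha,\beta>0$, and $\delta\geq0$, the output of Algorithm~\ref{alg}
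satisfies
\[
\E\{f(\bar x_T)\}-f^*\leq\frac{L^2}{2T\eta}+\eta\frac{D^2+2\delta}{2}
+\frac{L^2}{2\alpha}+\frac{\alpha D^2}{2T}+\frac{G^2D^2\beta}{T}.
\]
The right side is $\mathcal{O}(\epsilon)$ under \eqref{eq:sel1}, uniformly in
$T\geq1/\epsilon^2$, and equals $C/\sqrt T$ under \eqref{eq:sel2}.
\end{theorem}

\begin{theorem}[Constraint violation]\label{thm:con}
Let Assumptions~\ref{as:D}--\ref{as:x1} hold. Under \eqref{eq:sel1}, the output
of Algorithm~\ref{alg} satisfies
$\E\{\|[h(\bar x_T)]_+\|_2\}\leq\mathcal{O}(\epsilon)$, uniformly in
$T\geq1/\epsilon^2$. Under \eqref{eq:sel2},
\begin{equation}\label{eq:con}
\E\{\|[h(\bar x_T)]_+\|_2\}
\leq2\sqrt{\frac{CK+(GR+K\|\mu\|_2)^2}{T}}
\leq\sqrt{\frac{A_0+A_1\|\mu\|_2+A_2\|\mu\|_2^2}{T}},
\end{equation}
where $A_0,A_1,A_2$ are the constants of \cite{AN24}, listed in
Appendix~\ref{apx}.
\end{theorem}

The last expression in \eqref{eq:con} is the bound proved in \cite{AN24}. It
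depends on $\|h(x^*)\|_2$ through $A_0$, while the middle expression does not.

\subsection{Lagrange Multiplier Update Analysis}

For the analysis only, extend the run by one step:
\begin{equation}\label{eq:last}
x_{T+1}=y_{T+1}=x^*,\qquad Q_{T+1}=Q_T .
\end{equation}
This leaves $\bar x_T$ and $\bar y_T$ unchanged, and the recursion of
Line~\ref{ln:Q} now holds for $t=T$ too. For $t\in\{1,\ldots,T\}$ define
\[
d_t=y_{t+1}-y_t,\qquad
e_t=\big(\inner{g_{i,t}}{d_t}\big)_{i=1}^m,\qquad
P_t=W_t+h(y_t).
\]
Assumption~\ref{as:sub} gives $\|e_t\|_2\leq G\|d_t\|$. All expectations below
are finite. Indeed, $x_t$ and $g_{i,t}$ are bounded, $s_t$ has a finite second
moment, and $h$ and $\textsc{PO}_\Y$ are Lipschitz, so by induction $y_t$,
$Q_t$, and $W_t$ have finite second moments.

\begin{lemma}[The multiplier $W$]\label{lem:W}
On every sample path, $P_t\geq0$ for all $t\in\{1,\ldots,T\}$, and
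\begin{equation}\label{eq:W}
\sum_{t=1}^T\Big(P_t^\top(h(y_t)+e_t)+\|e_t\|_2^2\Big)
\geq\frac T4\,\phi(\bar y_T)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $V_1=0$ and $V_{t+1}=[P_t+e_t]_+$. Lines~\ref{ln:init} and~\ref{ln:W} say
exactly that $W_t=\max\{V_t,-h(y_t)\}$ for $t\leq T$. Adding $h(y_t)$ shows
that
\begin{equation}\label{eq:queue}
P_t=[V_t+h(y_t)]_+,\qquad V_{t+1}=[P_t+e_t]_+ .
\end{equation}
Hence $P_t\geq0$, and $h(y_t)$ agrees with $P_t-V_t$ in every entry where $P_t$
is nonzero. By \eqref{eq:square} and \eqref{eq:queue},
\begin{align*}
2P_t^\top h(y_t)&=2P_t^\top(P_t-V_t)\geq\|P_t\|_2^2-\|V_t\|_2^2,\\
2P_t^\top e_t+\|e_t\|_2^2&=\|P_t+e_t\|_2^2-\|P_t\|_2^2
\geq\|V_{t+1}\|_2^2-\|P_t\|_2^2 .
\end{align*}
Add these and sum over $t$. It follows that twice the left side of
\eqref{eq:W} is at least
\[
\|V_{T+1}\|_2^2+\sum_{t=1}^T\|e_t\|_2^2
\overset{\text{(a)}}{\geq}
\frac1{2T}\Big\|V_{T+1}-\sum_{t=1}^Te_t\Big\|_2^2
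\overset{\text{(b)}}{\geq}\frac T2\,\phi(\bar y_T)^2 .
\]
Step (a) is Cauchy--Schwarz for a sum of $T+1\leq2T$ vectors. For (b),
\eqref{eq:queue} gives $V_{t+1}\geq V_t+h(y_t)+e_t$. Summing and using
convexity gives
\[
V_{T+1}-\sum_{t=1}^Te_t\geq\sum_{t=1}^Th(y_t)\geq Th(\bar y_T),
\]
and $a\geq b$ implies $\|a\|_2\geq\|[b]_+\|_2$.
\end{proof}

\begin{lemma}[The multiplier $Q$]\label{lem:Q}
We have
\begin{equation}\label{eq:Q}
\sum_{t=1}^T\E\{\inner{Q_{t+1}}{y_{t+1}-x^*}\}
\geq\frac{T^2}{2}\E\{\|\bar y_T-\bar x_T\|^2\}-\frac{TR^2}{2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:square}, Line~\ref{ln:Q}, and Assumption~\ref{as:D},
\begin{align*}
2\inner{Q_{t+1}}{y_{t+1}-x^*}
&\geq\|Q_{t+1}\|^2-\|Q_t+x^*-x_{t+1}\|^2\\
&\geq\|Q_{t+1}\|^2-\|Q_t\|^2-2\inner{Q_t}{x^*-x_{t+1}}-D^2 .
\end{align*}
The last inner product has expectation at most $\delta$, by
Assumption~\ref{as:lmo} if $t<T$ and by \eqref{eq:last} if $t=T$. Take
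expectations, sum over $t$, and use $Q_1=0$ and
$Q_{T+1}=Q_T=T(\bar y_T-\bar x_T)$.
\end{proof}

\subsection{Algorithm Analysis}

\begin{lemma}[Penalty bound]\label{lem:pen}
Let $B=\frac{\eta R^2}{2}+\frac{L^2}{2\alpha}
+\frac{(\alpha+2G^2\beta)D^2}{2T}$. For every constant $r\geq0$,
\begin{equation}\label{eq:pen}
\E\{f(\bar x_T)-f^*+r\phi(\bar x_T)\}
\leq B+\frac{(L+rG)^2}{2T\eta}+\frac{r^2}{\beta}.
\end{equation}
\end{lemma}

\begin{proof}
For $t<T$, apply \eqref{eq:proj} to Line~\ref{ln:y} with $u=x^*$ and multiply
by $\alpha+2G^2\beta+\eta$. By Lines~\ref{ln:p} and~\ref{ln:Q}, the result is
\begin{equation}\label{eq:vi}
\Big\langle(\alpha+2G^2\beta)d_t+\eta Q_{t+1}+s_t
+\beta\sum_{i=1}^mP_{i,t}g_{i,t},\ y_{t+1}-x^*\Big\rangle\leq0 .
\end{equation}
This also holds for $t=T$, because $y_{T+1}=x^*$. We bound the expected sum of
each of the four terms from below. Lemma~\ref{lem:Q} does this for the second
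term. For the others, put $S=\sum_{t=1}^T\E\{\|d_t\|^2\}$.

For the first term, \eqref{eq:square} gives
$2\inner{d_t}{y_{t+1}-x^*}=\|d_t\|^2+\|y_{t+1}-x^*\|^2-\|y_t-x^*\|^2$. Since
$y_1\in\X$,
\begin{equation}\label{eq:d}
\sum_{t=1}^T\E\{\inner{d_t}{y_{t+1}-x^*}\}\geq\frac S2-\frac{D^2}{2}.
\end{equation}

For the third term, write $y_{t+1}-x^*=(y_t-x^*)+d_t$. Conditioning on the
history before the subgradient call at $y_t$ gives
$\E\{\inner{s_t}{y_t-x^*}\}\geq\E\{f(y_t)\}-f^*$. Also
$\inner{s_t}{d_t}\geq-\frac1{2\alpha}\|s_t\|^2-\frac\alpha2\|d_t\|^2$. By
convexity of $f$,
\begin{equation}\label{eq:s}
\sum_{t=1}^T\E\{\inner{s_t}{y_{t+1}-x^*}\}
\geq T\,\E\{f(\bar y_T)-f^*\}-\frac{TL^2}{2\alpha}-\frac\alpha2S .
\end{equation}

For the fourth term, use the same splitting. The same history determines
$P_t\geq0$, since $W_t$ involves only subgradients with time index below $t$.
The conditional mean of $\inner{g_{i,t}}{y_t-x^*}$ is at least
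$h_i(y_t)-h_i(x^*)\geq h_i(y_t)$. Therefore
\begin{align}
\sum_{t=1}^T\E\Big\{\sum_{i=1}^mP_{i,t}\inner{g_{i,t}}{y_{t+1}-x^*}\Big\}
&\geq\sum_{t=1}^T\E\{P_t^\top(h(y_t)+e_t)\}\notag\\
&\geq\frac T4\E\{\phi(\bar y_T)^2\}-G^2S ,\label{eq:g}
\end{align}
where the last step uses Lemma~\ref{lem:W} and $\|e_t\|_2\leq G\|d_t\|$.

Add \eqref{eq:d}, \eqref{eq:Q}, \eqref{eq:s}, and \eqref{eq:g} with respective
weights $\alpha+2G^2\beta$, $\eta$, $1$, and $\beta$. The left side is at most
zero by \eqref{eq:vi}, and the terms in $S$ cancel. Dividing by $T$ leaves
\begin{equation}\label{eq:quad}
\E\Big\{f(\bar y_T)-f^*+\frac{T\eta}{2}\|\bar y_T-\bar x_T\|^2
+\frac\beta4\phi(\bar y_T)^2\Big\}\leq B .
\end{equation}
Finally,
\begin{align*}
f(\bar x_T)+r\phi(\bar x_T)
&\overset{\text{(a)}}{\leq}
f(\bar y_T)+(L+rG)\|\bar y_T-\bar x_T\|+r\phi(\bar y_T)\\
&\overset{\text{(b)}}{\leq}
f(\bar y_T)+\frac{T\eta}{2}\|\bar y_T-\bar x_T\|^2+\frac\beta4\phi(\bar y_T)^2
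+\frac{(L+rG)^2}{2T\eta}+\frac{r^2}{\beta},
\end{align*}
where (a) is Lemma~\ref{lem:lip}, and (b) is
$ab\leq\frac{a^2}{2c}+\frac{cb^2}{2}$ with $c=T\eta$ and with $c=\beta/2$.
Taking expectations and applying \eqref{eq:quad} proves \eqref{eq:pen}.
\end{proof}

Substituting the two parameter choices shows that the right side of
\eqref{eq:pen} is
\begin{align}
&\text{at most}\quad
\epsilon\Big(\frac{R^2+L^2+D^2+(L+rG)^2}{2}+G^2D^2+r^2\Big)
&&\text{under \eqref{eq:sel1}},\label{eq:rhs1}\\
&\text{equal to}\quad\frac1{\sqrt T}\Big(C+GRr+\frac K2r^2\Big)
&&\text{under \eqref{eq:sel2}}.\label{eq:rhs2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:obj}]
Take $r=0$ in \eqref{eq:pen}, \eqref{eq:rhs1}, and \eqref{eq:rhs2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con}]
Since $\bar x_T\in\X$ and $\mu\geq0$, Assumption~\ref{as:mu} gives
$f(\bar x_T)-f^*\geq-\|\mu\|_2\,\phi(\bar x_T)$. The left side of
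\eqref{eq:pen} is therefore at least $(r-\|\mu\|_2)\E\{\phi(\bar x_T)\}$.

Under \eqref{eq:sel1}, take $r=\|\mu\|_2+1$ and use \eqref{eq:rhs1}.

Under \eqref{eq:sel2}, define the nonrandom number
$w=\sqrt T\,\E\{\phi(\bar x_T)\}$. By \eqref{eq:rhs2},
\[
(r-\|\mu\|_2)w\leq C+GRr+\frac K2r^2\quad\forall r\geq0 .
\]
Taking $r=w/K$ and multiplying by $2K$ gives
\[
w^2\leq2CK+2w(GR+K\|\mu\|_2)\leq2CK+\frac{w^2}{2}+2(GR+K\|\mu\|_2)^2 .
\]
This rearranges to the first inequality of \eqref{eq:con}. The second is a
comparison of coefficients, given in Appendix~\ref{apx}.
\end{proof}

\section{Conclusions and Open Problems}

Both guarantees of \cite{AN24} are instances of the penalty bound
\eqref{eq:pen}. Once the multiplier update is written in the form
\eqref{eq:queue}, that bound follows from one summation of the projection
inequality. The proof relies on the Euclidean identity \eqref{eq:square} and on
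subgradients at points of $\Y$. It does not address the questions raised in
\cite{AN24} about a mirror descent version, or about a version that queries
subgradients only inside $\X$.

\appendix
\section{Remaining Proofs}\label{apx}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Take $x,y\in\Y$ and call the subgradient oracle at $x$. Jensen's inequality
gives $\|\E\{s\}\|\leq L$, so
$f(x)-f(y)\leq\inner{\E\{s\}}{x-y}\leq L\|x-y\|$. In the same way,
$h_i(x)-h_i(y)\leq G_i\|x-y\|$. Both bounds also hold with $x$ and $y$
exchanged. Squaring and summing over $i$ gives
$\|h(x)-h(y)\|_2\leq G\|x-y\|$. The claim for $\phi$ follows because
$[\cdot]_+$ and $\|\cdot\|_2$ are $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of the second inequality in \eqref{eq:con}]
With $R=\sqrt{D^2+2\delta}$, the constants of \cite[Appendix~A.1]{AN24} are
\begin{align*}
A_2&=83G^2D^2+55\frac{G^3DR}{L}+8\frac{G^4R^2}{L^2},\\
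A_1&=47G^2DR+16\frac{G^3R^2}{L},\\
A_0&=47GD(LR+LD+GD)+12G^2R^2+8G^2DR+8\frac{G^3DR}{L}\\
&\qquad+\|h(x^*)\|_2^2\Big(47+8\frac{GR}{LD}\Big).
\end{align*}
The coefficients of $\|\mu\|_2^2$, $\|\mu\|_2$, and $1$ in
$4CK+4(GR+K\|\mu\|_2)^2$ are
\begin{align*}
4K^2&=16G^2D^2+16\frac{G^3DR}{L}+4\frac{G^4R^2}{L^2},\\
8GRK&=16G^2DR+8\frac{G^3R^2}{L},\\
4CK+4G^2R^2&=8GD(LR+LD+GD)+8G^2R^2+4G^2DR+4\frac{G^3DR}{L}.
\end{align*}
Term by term, these are at most $A_2$, $A_1$, and $A_0$, respectively.
\end{proof}

\end{document}
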